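# Counting the modes of ancestral mixtures for binary sequence data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

An ancestral mixture describes binary sequences as noisy copies of $K$ ancestors, with a common mutation probability $0<p<1/2$ and time parameter $\eta=-\log(1-2p)$. This article studies the largest number $M$ of modes of such a density, over all sequence lengths, ancestors and weights. We show that $M$ exceeds $K$ exactly when $Kp>1$, and that $\log M\sim K\eta$ when $\log K\ll\eta\ll K$. For $\eta\ge 2K$ we construct mixtures with at least $(\pi/2)^{K^2-O(K\log K)}$ modes, whereas no mixture has more than $2^{(K-1)^2}$. The same $M$ is the exact worst-case number of strict local maxima of the gradient function used to certify a mixture tree for $K$ distinct sequences.

*Some key words:* Ancestral mixture model; Gradient function; Mode; Time parameter; Weighted majority.

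## 1. INTRODUCTION

When a mixture model is used for clustering, one hopes that the peaks of the density correspond to its components, and that more smoothing leaves fewer peaks. For univariate normal mixtures with a common variance this is largely justified. There are never more modes than components, and their number cannot increase with the variance (Silverman, 1981).

Chen and Lindsay (2006) developed the ancestral mixture model as a counterpart of the normal mixture for binary sequences, and built trees by varying its time parameter. They remarked that the likeness of the two kernels could be used to obtain results on modality, but did not pursue this. The question also bears on their algorithm, since the gradient function in its stopping rule is an affine transform of an ancestral mixture density.

In this article, we find how strong a general bound on the number of modes can be. Let $M(K,\eta)$ be the largest number of modes that $K$ ancestors can produce at time $\eta$, with no limit on the sequence length. This number is finite. As $K\to\infty$, we prove that

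$$
\log M(K,\eta)=\{1+o(1)\}K\eta\qquad\text{if }\ \eta/\log K\to\infty\ \text{ and }\ \eta/K\to0,
$$

$$
\{0.651-o(1)\}K^2\le\log_2M(K,\eta)\le K^2\qquad\text{if }\ \eta\ge2K .
$$

Thus the worst case grows with the amount of smoothing, and it levels off only when its logarithm is of order $K^2$. Both lower bounds hold with equal weights.

In previous literature, most attention has gone to the normal case. Ray and Lindsay (2005) showed that the modes lie on a manifold parametrized by the $(K-1)$-dimensional simplex, and our use of posterior probabilities is a discrete version of that idea. Isotropic normal mixtures can have more modes than components (Carreira-Perpiñán and Williams, 2003), even superlinearly many (Edelsbrunner et al., 2013). Améndola et al. (2020) give bounds for general covariances.

For binary data, the closest work is that of Montúfar and Morton (2015). They proved that a mixture of $K$ product distributions has at most $K$ *strong* modes, which are points that outweigh all their neighbours together. They also exhibited a two-component mixture with three ordinary modes.

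With equal weights, the modes of an ancestral mixture are also the strict local energy minima of an exponential associative memory (Chiueh and Goodman, 1991; Demircigil et al., 2017). Majority votes of stored patterns are a familiar source of false memories, and have been studied for random patterns (Amit et al., 1985; Gayrard, 2025). We know of no earlier example in this model with $\exp(cK^2)$ modes, and of no earlier determination of the dependence on time.

The article is organized as follows. Section 2 characterizes the modes, and section 3 gives upper bounds and treats a fixed mutation probability. The two main constructions are in section 4. Consequences for mixture trees are drawn in section 5. Finally, section 6 treats unequal mutation rates.

## 2. THE MODEL AND ITS MODES

### 2.1 Notation

Let $K\ge2$. Take ancestors $\mu_1,\dots,\mu_K\in\{0,1\}^L$, not necessarily distinct, and positive weights $w_1,\dots,w_K$ summing to one. For $0<p<1/2$, the ancestral mixture density is

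$$
f(\mathbf x)=\sum_{k=1}^Kw_k\,\kappa(\mathbf x|\mu_k),\qquad
\kappa(\mathbf x|\mu)=p^{D(\mathbf x,\mu)}(1-p)^{L-D(\mathbf x,\mu)},
$$

where $D$ is the Hamming distance. A sequence $\mathbf x$ is a *mode* if changing any one site strictly decreases $f$. We define $M(K,\eta)$ as the supremum of the number of modes over $L$, the ancestors and the weights.

We write

$$
\rho=1-2p=e^{-\eta},\qquad \psi=\log\frac{1-p}{p}=2\operatorname{artanh}\rho .
$$

Then $\psi>2\rho$ always, and $\psi\le3\rho$ when $\rho\le1/2$. For a vector $v$ and an index set $S$, we put $v(S)=\sum_{k\in S}v_k$, and $|v|$ is the sum of all the entries.

It is convenient to specify the ancestors site by site. The *carrier set* of site $j$ is $S_j=\{k:\mu_{kj}=1\}$. Any list of subsets of the ancestors, with repetitions allowed, can serve as the list of carrier sets.

### 2.2 Modes as weighted majority votes

Let $r_k(\mathbf x)=w_k\kappa(\mathbf x|\mu_k)/f(\mathbf x)$ be the posterior probability of ancestor $k$. Let

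$$
N_k(\mathbf x)=\#\{j:\ x_j=1,\ k\in S_j\}.
$$

Since $D(\mathbf x,\mu_k)=|\mathbf x|+|\mu_k|-2N_k(\mathbf x)$, we have

$$
r_k(\mathbf x)\ \propto\ w_k\exp\{-\psi|\mu_k|+2\psi N_k(\mathbf x)\}. \tag{1}
$$

**Lemma 1.** *A sequence $\mathbf x$ is a mode if and only if, at every site, the ancestors that disagree with $\mathbf x$ have total posterior probability less than $p$. Equivalently, $r=r(\mathbf x)$ satisfies*

$$
r(S_j)>\tfrac12(1+\rho)\ \text{ when }x_j=1,\qquad r(S_j)<\tfrac12(1-\rho)\ \text{ when }x_j=0. \tag{2}
$$

*Proof:* Let $a$ be the posterior probability of the ancestors that disagree with $\mathbf x$ at site $j$. Changing this site multiplies $f$ by $ae^{\psi}+(1-a)e^{-\psi}$. This is less than one exactly when $a<1/(1+e^\psi)=p$. □

A mode is therefore a weighted majority vote of the ancestors, in which the voting weights are determined by the outcome through (1). Next, we bound the number of such outcomes.

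## 3. GENERAL BOUNDS

### 3.1 When extra modes first appear

**Proposition 1.** *If $Kp\le1$, every mode is an ancestor and $M(K,\eta)=K$. If $Kp>1$, then $M(K,\eta)>K$.*

*Proof:* Suppose that $Kp\le1$ and $\mathbf x$ is a mode. Some ancestor has $r_k(\mathbf x)\ge1/K\ge p$. By Lemma 1, it agrees with $\mathbf x$ at every site.

For the lower bounds, use equal weights and $c$ sites with carrier set $\{k\}$ for each $k$. As $c\to\infty$, we have $r_k(\mu_k)\to1$, so all $K$ ancestors are modes for large $c$. At the zero sequence the posterior is uniform, and one ancestor disagrees at each site. This sequence is thus a further mode when $1/K<p$. □

### 3.2 Bounds that do not depend on the length

We use the classical fact that $H$ hyperplanes cut $\mathbb R^{K-1}$ into at most

$$
\sum_{i=0}^{K-1}\binom Hi\le(H+1)^{K-1} \tag{3}
$$

open regions (Matoušek, 2002, §6.1).

**Proposition 2.** *For all $K\ge2$ and $\eta>0$,*

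$$
M(K,\eta)\le\min\bigl\{e^{K(\eta+2)},\ 2^{(K-1)^2}\bigr\}.
$$

*Proof:* Two distinct modes differ at some site $j$. By (2), their posteriors satisfy $|r(S_j)-r'(S_j)|>\rho$, so $|r_k-r'_k|>\rho/K$ for some $k$. Hence the integer vectors $(\lfloor Kr_k/\rho\rfloor)_{k\le K}$ of different modes are different. Their entries are nonnegative and sum to at most $K/\rho$. The number of modes is therefore at most

$$
\binom{K+\lfloor K/\rho\rfloor}{K}\le\{e(1+1/\rho)\}^K\le e^{K(\eta+2)}.
$$

For the second bound, a site where all ancestors agree has the same value in every mode. Each other site defines a hyperplane $r(S_j)=1/2$ in the simplex. Complementary sets give the same hyperplane, so there are at most $2^{K-1}-1$ of them. By (2), the posterior of a mode lies in an open region of this arrangement, and the region determines the mode. Now apply (3). □

The second argument is the usual bound on the number of threshold functions (Muroga, 1971). It allows every choice of voting weights and ignores constraint (1). Section 4 will show that it nevertheless has the right order in the exponent.

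### 3.3 Fixed mutation probability

**Proposition 3.** *We have $\log M(K,\eta)\ge p^2K/15-1/12$. Hence, for fixed $p$, $\log M(K,\eta)$ is of exact order $K$.*

*Proof:* Put $a=\lceil2/p\rceil\le5/(2p)$ and $b=\lfloor K/a\rfloor$. It suffices to find $e^{pb/6}$ modes, and we may assume $b\ge1$.

Form $b$ disjoint groups of $a$ ancestors, and consider the sets containing one ancestor from each group. A random set of this kind meets a given one in $Z\sim\mathrm{Bin}(b,1/a)$ elements, and

$$
P(Z\ge pb)\le2^{-pb}(1+1/a)^b\le e^{-pb/6}.
$$

The standard greedy construction of codes then gives at least $e^{pb/6}$ such sets, with all pairwise intersections smaller than $pb$.

For each chosen set $A$, take $c$ sites with carrier set $A$, and let $w_k\propto e^{\psi|\mu_k|}$. Let $\mathbf x^A$ equal one exactly on the $c$ sites of $A$. By (1), its posterior tends to the uniform distribution on $A$ as $c\to\infty$. In the limit, $r(A)=1$ and $r(B)<p$ for every other chosen set $B$. By Lemma 1, every $\mathbf x^A$ is a mode for large $c$. □

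## 4. MIXTURES WITH MANY MODES

The preceding construction records only which ancestors take part in a vote, so it cannot give more than $2^K$ modes. To go further, each ancestor must be able to vote with many different weights. We first show that it is enough to satisfy (1) approximately, and for most of the ancestors.

### 4.1 From votes to modes

Fix the carrier sets. A *ballot* is a vector $v$ of $K$ positive integers such that $|v|$ is odd and every entry is less than $|v|/2$. Its *outcome* $\mathbf x(v)$ has $x_j(v)=1$ exactly when $v(S_j)>|v|/2$. Its *residuals* are

$$
R_k(v)=\log v_k-2\psi N_k\{\mathbf x(v)\}.
$$

**Lemma 2.** *Let $\mathcal V$ be a set of ballots with $|v|\le V$, and suppose $\psi\le1/(2V)$. Suppose that, for each $k$, the values $R_k(v)$, $v\in\mathcal V$, are covered by $J_k$ intervals of length $1/(2V)$. Then some choice of weights gives at least $\#\mathcal V/\prod_kJ_k$ modes. After further sites are added, the same bound is attained with equal weights and distinct ancestors.*

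*Proof:* By the pigeonhole principle, there are numbers $a_k$ such that at least $\#\mathcal V/\prod_kJ_k$ ballots satisfy

$$
a_k\le R_k(v)\le a_k+\frac1{2V}\qquad\text{for all }k. \tag{4}
$$

We keep only these ballots. If two of them have the same outcome, then $|\log v_k-\log v'_k|\le1/(2V)$ for all $k$. The logarithms of distinct integers in $[1,V]$ differ by at least $1/V$, so $v=v'$. The outcomes are thus distinct.

If the weights are free, take $w_k\propto\exp(a_k+\psi|\mu_k|)$. By (1), $\log[r_k\{\mathbf x(v)\}/v_k]$ then equals $a_k-R_k(v)$, plus a term that does not depend on $k$.

If equal weights are wanted, choose a large constant $C$. For each $k$, add sites with carrier set $\{k\}$ until $|\mu_k|=\lceil(C-a_k)/\psi\rceil$. For large $C$, every ancestor receives at least one new site, so the ancestors are distinct. All outcomes are zero at the new sites, because no single ancestor holds a majority. The residuals are therefore unchanged, and $-\psi|\mu_k|$ lies in $(a_k-C-\psi,\ a_k-C]$.

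In both cases, for each retained $v$, the $K$ numbers $\log[r_k\{\mathbf x(v)\}/v_k]$ lie in an interval of length at most $1/(2V)+\psi\le1/V$. For a nonempty proper set $S$, the log-odds of $r(S)$ and of $v(S)/|v|$ thus differ by at most $1/V$. The logistic function has slope at most $1/4$, so

$$
\bigl|r(S)-v(S)/|v|\bigr|\le\frac1{4V}.
$$

This is also true for the empty and the full set.

Since $|v|$ is odd, $v(S_j)/|v|$ is at least $1/(2V)$ away from $1/2$. Hence $r(S_j)$ lies on the same side of $1/2$, at distance at least $1/(4V)\ge\psi/2>\rho/2$. By (2), $\mathbf x(v)$ is a mode. □

In each construction below, most ancestors are *free*: their votes vary, and their residuals are almost constant. A few others form a *ruler*. These have fixed votes proportional to $1,2,4,\dots$, so that subsets of them can supply any required threshold, a device familiar from threshold logic. One last ancestor, labelled $0$, balances the total. We make no attempt to hold the residuals of the ruler and of ancestor $0$ constant, and pay for them through the factors $J_k$.

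### 4.2 Sites carried by one free ancestor

**Proposition 4.** *Let $m\ge1$ be an integer with $K\ge m+5$ and $\psi\le1/(16K2^m)$. Then some equally weighted mixture of $K$ ancestors has at least*

$$
2^{m(K-2m-2)}\,(8K^2)^{-(m+1)}
$$

*modes. If unequal weights are allowed, $L\le Ke^\eta$ sites suffice.*

*Proof:* Put $q=2^m$ and $d=K-m-1\ge4$. Take $d$ free ancestors, $m$ ruler ancestors with votes $1,2,\dots,2^{m-1}$, and ancestor $0$. For $u\in\{0,\dots,q-1\}^d$, set

$$
v_i=q+u_i\quad(1\le i\le d),\qquad v_0=(d-3)q+|u|.
$$

The total is $|v|=2v_0+4q-1$, which is odd and less than $V=4Kq$. Every entry is less than half the total, so we have $q^d$ ballots.

For $1\le t\le q-1$, let $T_t$ be the subset of the ruler with total vote $q-t$. For $0\le t\le q-1$, put

$$
c_t=\left\lfloor\frac{\log(1+t/q)}{2\psi}\right\rfloor .
$$

For each free ancestor $i$ and each $1\le t\le q-1$, take $c_t-c_{t-1}$ sites with carrier set $\{0,i\}\cup T_t$. Then $2\psi L\le d\log2$, and in particular $L\le Ke^\eta$.

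This carrier set has vote $v_0+2q+u_i-t$, which is a majority exactly when $u_i\ge t$. Hence $N_i\{\mathbf x(v)\}=c_{u_i}$, and

$$
\log q\le R_i(v)<\log q+2\psi .
$$

As $2\psi\le1/(2V)$, we can take $J_i=1$ for every free ancestor.

For each of the other $m+1$ ancestors, $2\psi N_k$ lies in $[0,d\log2]$. The ruler votes are constant, and $v_0$ varies by a factor of at most $(2d-3)/(d-3)\le5$. Each of these residuals thus ranges over an interval of length at most $d\log2+\log5<K$, and we can take $J_k=2VK=8K^2q$.

Lemma 2 now gives at least $q^d/(8K^2q)^{m+1}$ modes, which is the stated number. □

The exponent of two in Proposition 4 cannot exceed $K^2/8$, because a fine ruler uses up many ancestors. Next, we let the free ancestors supply fine thresholds for one another.

### 4.3 Sites carried by all subsets of the free ancestors

We will use all $2^d$ subsets of the free ancestors, with only $d$ coarse thresholds for each. The count $N_i$ is then a sum of rounded subset sums, and we need the rounding errors to cancel. For an integer $z$, define the centred rounding error

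$$
s(z)=\frac zq-\left\lfloor\frac zq\right\rfloor-\frac{q-1}{2q}.
$$

For $u\in\{0,\dots,q-1\}^d$, put

$$
\Delta_i(u)=\sum_{A\subseteq\{1,\dots,d\}:\ i\in A}s\{u(A)\}.
$$

We bound this sum by the standard Fourier method for subset sums.

**Lemma 3.** *Let $q\ge2$ be a power of two, and let $u$ be uniform on $\{0,\dots,q-1\}^d$. Then*

$$
E|\Delta_i(u)|\le\tfrac12(1+\log q)\,(4/\pi)^{d-1}.
$$

*Proof:* Let $\omega=\exp(2\pi\sqrt{-1}/q)$. The function $s$ has period $q$ and mean zero, and its Fourier expansion is

$$
s(z)=\sum_{h=1}^{q-1}\hat s_h\,\omega^{hz},\qquad \hat s_h=\frac1{q(\omega^{-h}-1)}.
$$

Here $|\hat s_h|=1/\{2q\sin(\pi h/q)\}\le1/\{4\min(h,q-h)\}$, so $\sum_h|\hat s_h|\le(1+\log q)/2$. Summing over $A$ gives

$$
\Delta_i(u)=\sum_{h=1}^{q-1}\hat s_h\,\omega^{hu_i}\prod_{l\ne i}(1+\omega^{hu_l}).
$$

For fixed $h$, the variables $\omega^{hu_l}$ are independent and uniform on the $g$th roots of unity, where $g=q/\gcd(h,q)$. Since $g$ is even, this distribution is symmetric about zero. Therefore

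$$
E|1+\omega^{hu_l}|=E|1-\omega^{hu_l}|=\frac2g\sum_{z=0}^{g-1}\sin\frac{\pi z}g=\frac2g\cot\frac\pi{2g}\le\frac4\pi .
$$

The triangle inequality and independence complete the proof. □

A second-moment calculation would give $\sqrt2$ in place of $4/\pi$, and would lead to about $2^{K^2/2}$ modes. Lemma 3 shows that for most $u$ the errors cancel exponentially better than independent errors would.

**Proposition 5.** *There is an absolute constant $C$ such that, whenever $\eta\ge2K$, some equally weighted mixture of $K$ ancestors has at least $(\pi/2)^{K^2}e^{-CK\log K}$ modes.*

*Proof:* By enlarging $C$, we may assume that $K\ge576$. Define the integer $m$ by $2K<2^m\le4K$, and put $d=K-2m-1$. Let $q$ be the largest power of two not exceeding $(\pi/2)^d/K^4$, so that $q\ge2$. Put

$$
\Lambda=K^2q^2,\qquad V=16K\Lambda .
$$

Since $\psi\le3e^{-2K}$ and $\pi^2/2<e^2$, we have

$$
2^{d-1}\psi\Lambda\le\frac{3}{2K^6}\left(\frac{\pi^2}{2e^2}\right)^K\le\frac1{2K^2}. \tag{5}
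$$

In particular, $\psi\le1/(2V)$.

*The ballots.* Take $d$ free ancestors, ancestor $0$, and two rulers of $m$ ancestors each. The first ruler has votes $\Lambda,2\Lambda,\dots,2^{m-1}\Lambda$, and the second has votes $q,2q,\dots,2^{m-1}q$. For $u\in\{0,\dots,q-1\}^d$, set

$$
v_i=\Lambda+u_i\quad(1\le i\le d),\qquad v_0=|u|+1+(2^m-1)(\Lambda+q)-d\Lambda-2dq .
$$

Then $v_0\ge1$, because $2^m-1\ge2d$. The total is $|v|=2W-1$, where

$$
W=v_0+d\Lambda+dq=(2^m-1)(\Lambda+q)+|u|+1-dq .
$$

We have $(2^m-1)\Lambda<W\le8K\Lambda$. Every entry of $v$ is therefore less than $W$, and $v$ is a ballot with $|v|\le V$.

*The sites.* Put

$$
c=\left\lfloor\frac q{2^{d-1}\psi\Lambda}\right\rfloor,\qquad \beta=\frac{2^{d-1}\psi c}q,
$$

so that

$$
0\le\frac1\Lambda-\beta\le\frac{2^{d-1}\psi}q. \tag{6}
$$

For each $A\subseteq\{1,\dots,d\}$ and each $t\in\{1,\dots,d\}$, take $c$ sites whose carrier set consists of:

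- ancestor $0$ and the free ancestors in $A$;
- the subset of the first ruler with vote $(d-\#A)\Lambda$;
- the subset of the second ruler with vote $(d-t)q$.

This carrier set has vote $W+u(A)-tq$, so it is a majority exactly when $u(A)\ge tq$. As $u(A)<dq$, this happens for $\lfloor u(A)/q\rfloor$ values of $t$. Using $\sum_{A\ni i}u(A)=2^{d-2}(u_i+|u|)$, we obtain, for each free ancestor,

$$
2\psi N_i\{\mathbf x(v)\}=2\psi c\sum_{A\ni i}\left\lfloor\frac{u(A)}q\right\rfloor
=\beta\bigl\{u_i+|u|-(q-1)-2^{2-d}q\,\Delta_i(u)\bigr\}. \tag{7}
$$

*The residuals of the free ancestors.* Lemma 3 gives $E\sum_i|\Delta_i(u)|\le K^2(4/\pi)^d$. By Markov's inequality, at least half of the vectors $u$ satisfy

$$
\max_i|\Delta_i(u)|\le2K^2(4/\pi)^d. \tag{8}
$$

The sum $|u|$ takes at most $dq$ values. Hence at least $q^d/(2dq)$ vectors satisfy (8) and have a common sum $\sigma$. Let $\mathcal V$ be the corresponding set of ballots.

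For $v\in\mathcal V$, equation (7) shows that $R_i(v)$ equals the constant $\log\Lambda-\beta(\sigma-q+1)$ plus

$$
\left\{\log\Bigl(1+\frac{u_i}\Lambda\Bigr)-\frac{u_i}\Lambda\right\}
+\Bigl(\frac1\Lambda-\beta\Bigr)u_i+2^{2-d}\beta q\,\Delta_i(u).
$$

The first term has absolute value at most $q^2/(2\Lambda^2)=1/(2K^2\Lambda)$. By (5) and (6), the second has the same bound. By (8) and the choice of $q$, the third has absolute value at most

$$
\frac{8K^2q\,(2/\pi)^d}{\Lambda}\le\frac8{K^2\Lambda}.
$$

Thus $R_i$ ranges over an interval of length at most $18/(K^2\Lambda)$. For $K\ge576$ this is at most $1/(32K\Lambda)=1/(2V)$, so we can take $J_i=1$.

*The count.* The number of sites is $L=cd2^d$, and so $2\psi L=4\beta qd\le1$. Each of the remaining $2m+1$ residuals therefore lies in $[-1,\log V]$. This interval has length at most $V$, so we can take $J_k=2V^2$. Lemma 2 gives at least

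$$
\frac{q^{d-1}}{2d\,(2V^2)^{2m+1}}
$$

modes. Finally, $m=O(\log K)$, $\log V=O(K)$ and $\log q=K\log(\pi/2)-O(\log K)$. The logarithm of the count is thus $K^2\log(\pi/2)-O(K\log K)$. □

### 4.4 Growth with the time parameter

We can now compare the constructions with the upper bounds.

**Theorem 1.** *There are absolute constants $c,C,K_0>0$ for which the following hold.*

*(i) For all $K\ge2$ and $\eta>0$,*

$$
K\eta-C(K\log K+\eta^2)\le\log M(K,\eta)\le K\eta+2K .
$$

*In particular, $\log M(K,\eta)\sim K\eta$ if $\eta/\log K\to\infty$ and $\eta/K\to0$.*

*(ii) For all $K\ge2$ and $\eta\ge2K$,*

$$
K^2\log(\pi/2)-CK\log K\le\log M(K,\eta)\le(K-1)^2\log2 .
$$

*(iii) For all $K\ge K_0$ and $\eta\ge2\log K$,*

$$
cK\min(\eta,K)\le\log M(K,\eta)\le CK\min(\eta,K).
$$

*All three lower bounds can be achieved with equal weights.*

*Proof:* The upper bounds follow from Proposition 2, and the lower bound in (ii) is Proposition 5.

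For large $C$, the lower bound in (i) is negative unless $\log(96K)\le\eta\le K/6$. In that range, put

$$
m_0=\lfloor\log_2\{e^\eta/(48K)\}\rfloor .
$$

Then $1\le m_0\le K/4$, $K\ge m_0+5$ and $\psi\le3e^{-\eta}\le1/(16K2^{m_0})$. Proposition 4 gives

$$
\log M(K,\eta)\ge Km_0\log2-2m_0(m_0+1)\log2-(m_0+1)\log(8K^2).
$$

Since $\eta-\log(96K)\le m_0\log2\le\eta$, this proves (i).

For (iii), define $m_0$ by the same formula and apply Proposition 4 with $m=\min(m_0,\lfloor K/4\rfloor)$. For large $K$, this $m$ is at least a constant multiple of $\min(\eta,K)$, and

$$
\log M(K,\eta)\ge m\{(K/2-2)\log2-2\log(8K^2)\}\ge mK/4 .\qquad\square
$$

Growth faster than exponential already occurs for sequences of polynomial length. For fixed $a>1$ and $\eta=a\log K$, Proposition 4 with $m=m_0$ gives at least $K^{\{a-1-o(1)\}K}$ modes on at most $K^{a+1}$ sites, with unequal weights.

## 5. CONSEQUENCES FOR MIXTURE TREES

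### 5.1 The gradient function

Suppose that a sample of size $n$ has distinct sequences $\mathbf y_k$ with frequencies $n_k$. For a mixing distribution $Q$ with mixture density $f_Q$, the gradient function is

$$
G_Q(\mu)=\sum_kn_k\left\{\frac{\kappa(\mathbf y_k|\mu)}{f_Q(\mathbf y_k)}-1\right\}.
$$

The distribution $Q$ is a nonparametric maximum likelihood estimator, or NPMLE, if and only if $G_Q(\mu)\le0$ for all $\mu$ (Lindsay, 1995). Chen and Lindsay (2006) check this inequality at the observed sequences and the current support points. A natural way to complete their check would be to list all the local maxima of $G_Q$. The next result gives the exact worst-case number of strict ones.

**Proposition 6.** *For a sample with at most $K$ distinct sequences, every gradient function at time $\eta$ has at most $M(K,\eta)$ strict local maxima. There is such a sample for which a point mass is an NPMLE and its gradient function has exactly $M(K,\eta)$ strict local maxima.*

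*Proof:* The kernel is symmetric in its two arguments. Hence $G_Q+n$ is a positive multiple of an ancestral mixture density with ancestors $\mathbf y_k$. This gives the upper bound.

Conversely, take a mixture $f$ with $M(K,\eta)$ modes. Merge repeated ancestors, and call the distinct ones $\mathbf y_k$. All modes survive small changes in the weights. After one such change, $f(\mathbf x)=f(\mathbf x')$ only if $\kappa(\mathbf x|\mathbf y_k)=\kappa(\mathbf x'|\mathbf y_k)$ for all $k$. A global maximizer $\mu^*$ then remains one under further small changes.

We may therefore assume that the numbers $w_k\kappa(\mathbf y_k|\mu^*)$ are proportional to positive integers $n_k$. For the sample with these frequencies, and for $Q$ degenerate at $\mu^*$,

$$
G_Q(\mu)=n\{f(\mu)/f(\mu^*)-1\}\le0 .
$$

So $Q$ is an NPMLE, and the strict local maxima of $G_Q$ are the modes of $f$. □

### 5.2 Trees built from modes

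An equally weighted ancestral mixture is the kernel density estimate of a sample in which each ancestor is observed once. Hierarchical clusters can be defined by following the modes of such an estimate as the smoothing increases (Li et al., 2007).

Fix the sequences of Proposition 5, constructed at $\eta=2K$ with $K$ large and odd, and let time vary. While $p\le1/K$ there are at most $K$ modes, by Proposition 1. At $\eta=2K$ there are at least $(\pi/2)^{K^2-O(K\log K)}$. As $\eta\to\infty$, every posterior tends to the uniform distribution, and Lemma 1 leaves only the ordinary majority sequence. Thus a single sample can pass from at most $K$ modes to more than $2^{0.65K^2}$, and then to one.

### 5.3 Sites that mutate only once

The data in the case study of Chen and Lindsay (2006) had been pruned to agree with one substitution per site. This assumption rules out the behaviour above.

**Proposition 7.** *Suppose that no pair of sites shows all four patterns $00,01,10,11$ among the ancestors. Then there are at most $2K-2$ modes, for any weights and any $\eta>0$.*

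*Proof:* By the theorem of Buneman (1971), the distinct nontrivial splits $\{S_j,S_j^c\}$ correspond to the edges of a tree. The ancestors are placed on its vertices, and every vertex of degree at most two is occupied. Such a tree has at most $2K-2$ vertices.

Given a mode, direct each edge towards the side with the posterior majority. Two disjoint sets cannot both hold a majority, so no vertex has two outgoing edges. There is therefore exactly one sink, and all edges point towards it. By Lemma 1, the sink determines the mode. □

## 6. UNEQUAL MUTATION RATES

Chen and Lindsay (2006) suggest letting the mutation rate vary between sites and between components. If it may depend freely on both, each component is an arbitrary product distribution with site probabilities in $(0,1)$. Let $B(K,L)$ be the largest number of modes of a mixture of $K$ such distributions on $L$ sites. This number is unbounded in $L$, and we can find it up to a factor exponential in $K$. The construction extends the three-mode example of Montúfar and Morton (2015).

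**Proposition 8.** *For $K\ge2$ and $L\ge K-1$,*

$$
\left\{\frac L{2(K-1)}\right\}^{K-1}\le B(K,L)\le\left(\frac{eL}{K-1}\right)^{K-1}.
$$

*Proof:* Let $o_{kj}$ be the odds of a one at site $j$ in component $k$, and let $r$ be the posterior at a mode $\mathbf x$. If $x_j=0$, then $\sum_kr_ko_{kj}<1$. If $x_j=1$, then $\sum_kr_k/o_{kj}<1$, and the Cauchy–Schwarz inequality gives $\sum_kr_ko_{kj}>1$. So $\mathbf x$ is determined by the signs of $L$ affine functions of $r$, none of which vanishes there. The left side of (3), with $H=L$, gives the upper bound.

For the lower bound, put $b=\lfloor L/\{2(K-1)\}\rfloor$, and form $K-1$ disjoint blocks $I_1,\dots,I_{K-1}$, each made of $b$ pairs of sites. Set $a_j=\frac32\cdot4^{t-1}$ if site $j$ is in the $t$th pair of its block, and $a_j=1$ at any unused site. The function

$$
F(\mathbf x)=\exp\Bigl(-\varepsilon\sum_ja_jx_j\Bigr)+\varepsilon\sum_{i=1}^{K-1}2^{\mathbf x(I_i)}
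$$

is a sum of $K$ positive product functions, so it is proportional to a mixture of the required kind. As $\varepsilon\downarrow0$,

$$
F(\mathbf x)=1+\varepsilon g(\mathbf x)+O(\varepsilon^2),\qquad g(\mathbf x)=\sum_i2^{\mathbf x(I_i)}-\sum_ja_jx_j .
$$

Choose $t_i\in\{0,\dots,b\}$ for each block, and let $\mathbf x$ equal one exactly on the first $t_i$ pairs of each block $I_i$. Adding a one in block $i$ changes $g$ by at most $4^{t_i}-\frac32\cdot4^{t_i}<0$. Removing a one changes it by at most $\frac32\cdot4^{t_i-1}-2\cdot4^{t_i-1}<0$. Changing an unused site also lowers $g$. For small $\varepsilon$, all these $(b+1)^{K-1}$ sequences are modes. □

## 7. DISCUSSION

In this article, we determined the order of $\log M(K,\eta)$ for large $K$, both for fixed $\eta$ and for all $\eta\ge2\log K$. We found its leading constant when $\log K\ll\eta\ll K$. The univariate normal bound of $K$ modes carries over to all ancestral mixtures precisely when $Kp\le1$.

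These are worst-case results, and Proposition 7 shows that tree-like data behave far better. The examples with $\exp(cK^2)$ modes use times of order at least $K$ and exponentially long sequences. By Propositions 2 and 8, both features are unavoidable. Our results concern modes and gradient functions, and do not address the number of support points of the NPMLE along a mixture tree.

Two questions remain open. The first is the coefficient of $K^2$ in $\log_2M(K,\eta)$ at large times, which we have placed between $\log_2(\pi/2)=0.651\ldots$ and $1$. The second is the order of $\log M(K,\eta)$ when $\eta\to\infty$ with $\eta\le\log K$, where our bounds leave it between $K$ and $K\eta$.

## References

- Améndola, C., Engström, A. and Haase, C. (2020). Maximum number of modes of Gaussian mixtures. *Information and Inference*, 9:587–600.
- Amit, D. J., Gutfreund, H. and Sompolinsky, H. (1985). Spin-glass models of neural networks. *Physical Review A*, 32:1007–1018.
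- Buneman, P. (1971). The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*, pages 387–395. Edinburgh University Press.
- Carreira-Perpiñán, M. Á. and Williams, C. K. I. (2003). On the number of modes of a Gaussian mixture. In *Scale Space Methods in Computer Vision*, pages 625–640. Springer.
- Chen, S.-C. and Lindsay, B. G. (2006). Building mixture trees from binary sequence data. *Biometrika*, 93:843–860.
- Chiueh, T.-D. and Goodman, R. M. (1991). Recurrent correlation associative memories. *IEEE Transactions on Neural Networks*, 2:275–284.
- Demircigil, M., Heusel, J., Löwe, M., Upgang, S. and Vermet, F. (2017). On a model of associative memory with huge storage capacity. *Journal of Statistical Physics*, 168:288–299.
- Edelsbrunner, H., Fasy, B. T. and Rote, G. (2013). Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. *Discrete and Computational Geometry*, 49:797–822.
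- Gayrard, V. (2025). Mixed memories in Hopfield networks. arXiv preprint.
- Li, J., Ray, S. and Lindsay, B. G. (2007). A nonparametric statistical approach to clustering via mode identification. *Journal of Machine Learning Research*, 8:1687–1723.
- Lindsay, B. G. (1995). *Mixture Models: Theory, Geometry and Applications*. Institute of Mathematical Statistics.
- Matoušek, J. (2002). *Lectures on Discrete Geometry*. Springer.
- Montúfar, G. F. and Morton, J. (2015). When does a mixture of products contain a product of mixtures? *SIAM Journal on Discrete Mathematics*, 29:321–347.
- Muroga, S. (1971). *Threshold Logic and Its Applications*. Wiley.
- Ray, S. and Lindsay, B. G. (2005). The topography of multivariate normal mixtures. *The Annals of Statistics*, 33:2042–2065.
- Silverman, B. W. (1981). Using kernel density estimates to investigate multimodality. *Journal of the Royal Statistical Society, Series B*, 43:97–99.
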